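# THE MAJORANT PRINCIPLE FOR MIDPOINT-TYPE METHODS OF EVERY ORDER, AND ITS EXACT SCOPE FOR ANALYTIC OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $p\ge2$ we construct an iteration in real Banach spaces that uses one value of the operator, $\lceil p/2\rceil$ values of its first derivative and as many linear solves per step. For $p=2,3,4$ it is the Newton, midpoint and Jarratt method. Under a majorant condition on the derivatives up to order $p-1$ and on the Lipschitz constant of the last one, it converges whenever the scalar majorant equation is solvable and the corresponding ball lies in the domain. The error bounds are attained, and the R-order is at least $p$ if the scalar root is simple. Neither the criterion nor the number of derivative values can be improved. For analytic operators with a power series majorant, we then characterize the exact convergence threshold of every method in a general Newton-type class. We prove that such a method obeys the majorant principle if and only if its rooted-tree coefficients satisfy explicit inequalities. This classifies the positive quadrature variants of Newton's method and the Chebyshev–Halley family.

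**MSC 2010.** 65J15, 65H10, 47J25, 65D32.

**Keywords.** Midpoint method, semilocal convergence, majorant principle, optimal order, rooted trees, Banach space.

## 1. INTRODUCTION

Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Fréchet differentiable. We ask when data at a point $x_0\in D$ guarantee that an iteration converges to a solution $x^\star$ of

$$F(x)=0.\tag{1.1}$$

Our starting point is the midpoint method

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-F'\big(\tfrac{x_n+y_n}2\big)^{-1}F(x_n).\tag{1.2}$$

Argyros and Khattri [1] study it in terms of four constants for $F'(x_0)^{-1}F$: a bound $\eta$ on its value at $x_0$, a bound $L$ and a Lipschitz constant $M$ for its second derivative, and a center-Lipschitz constant $L_0$ for its first derivative. They look for finer majorizing sequences, and for criteria weaker than earlier ones such as

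$$\eta\le\frac{2\big(L+2\sqrt{L^2+2M}\big)}{3\big(L+\sqrt{L^2+2M}\big)^2}.\tag{1.3}$$

Kantorovich's theory of Newton's method [11] shows what a final answer looks like. By a *majorant* we mean a series $\omega(t)=\sum_{r\ge2}a_rt^r$ with $a_r\ge0$ and radius of convergence $R$, such that $\omega'(\rho)=1$ for some $\rho\in(0,R)$. For $\eta>0$ put $f(t)=\eta+\omega(t)-t$. This function has a positive zero exactly when

$$\eta\le\eta_c:=\rho-\omega(\rho).\tag{1.4}$$

We denote the smallest one by $t^\star\le\rho$. Let $t_n$ be the iterates of a given method for $f$, with $t_0=0$. The *majorant principle* is the assertion that

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\quad \|F'(x_0)^{-1}F(x_n)\|\le f(t_n),\quad \|x^\star-x_n\|\le t^\star-t_n\tag{1.5}$$

for the operators majorized by $f$. These bounds cannot be refined, since $f$ attains them.

Results of this kind are known for Newton's method [9, 11, 19], two-step Newton [13], methods of Euler–Halley type [14, 20], and the Euler and Halley families of arbitrary order [17, 18]. Apart from Newton's, these methods use higher derivatives or several values of $F$. Majorizing functions have also been applied to third-order modifications of Newton's method [21], and we claim no priority at orders two and three. For scalar equations, Brent [2] reached local order $2k$ with one function value and $k$ derivative values, which is optimal [15].

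Two questions arise. Can this economy, which is the point of (1.2), be kept at every order with no loss in the convergence criterion? And which methods obey the majorant principle at all?

Fix $p\ge2$, and put $k=\lceil p/2\rceil$ and $\beta=p+1-2k\in\{0,1\}$. Let $J$ be the monic orthogonal polynomial of degree $k-1$ for the weight $s^\beta$ on $[0,1]$. Let $\theta_1=0$, and let $\theta_2<\dots<\theta_k$ be the zeros of $J$. Set

$$q_j(s)=\prod_{i\le j}(s-\theta_i),\qquad \pi_j(s)=q_j(s)/q_j(1).$$

Let $b_{j1},\dots,b_{jj}$ be the weights of the interpolatory quadrature on $[0,1]$ with nodes $\theta_1,\dots,\theta_j$.

**Method $\mathcal M_p$.** Start from the constant curve $\gamma_0\equiv x_n$. For $j=1,\dots,k$, put $z_j=\gamma_{j-1}(\theta_j)$ and $\gamma_j=\gamma_{j-1}+\pi_jd_j$, where $d_j\in X$ solves the linear equation

$$F(x_n)+\sum_{i=1}^jb_{ji}F'(z_i)\gamma_j'(\theta_i)=0.\tag{1.6}$$

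Then set $x_{n+1}=\gamma_k(1)=x_n+d_1+\dots+d_k$.

The method integrates $F'$ along a curve that is bent at each stage without moving the earlier points, since $\gamma_j(\theta_i)=z_i$ for $i\le j$. Its first three members are Newton's method, (1.2) and Jarratt's method [10]; see Example 5.1.

We analyze $\mathcal M_p$ for $F\in C^{p-1}(D)$ under the following conditions (**H**), in which $U$ and $\overline U$ denote open and closed balls.

1. $F'(x_0)$ has a bounded inverse, and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.
2. $\|F'(x_0)^{-1}F^{(r)}(x_0)\|\le r!\,a_r$ for $2\le r\le p-1$.
3. For each $t<R$, the map $F'(x_0)^{-1}F^{(p-1)}$ has Lipschitz constant $\omega^{(p)}(t)$ on $D\cap\overline U(x_0,t)$.

If $\omega$ is a polynomial of degree at most $p$, the third condition is an ordinary Lipschitz condition.

Theorem 3.2 shows that (**H**), (1.4) and $\overline U(x_0,t^\star)\subseteq D$ imply convergence and (1.5) for every $p$. For analytic operators, Theorems 4.2 and 4.3 give the exact threshold of any Newton-type method, as defined in Section 4, and characterize those that obey (1.5).

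Section 2 treats the scalar sequences and Section 3 the convergence of $\mathcal M_p$. General methods are studied in Section 4, and Section 5 contains examples.

## 2. MAJORIZING SEQUENCES

The weights $b_{ji}$ need not be positive, so (1.6) cannot be estimated term by term. We first rewrite it with divided differences.

For a scalar or vector function $P$ that is differentiable at the nodes and defined at $1$, put

$$\Lambda_0P=0,\qquad\Lambda_jP=\sum_{i\le j}b_{ji}P'(\theta_i)\quad(1\le j\le k),\qquad\Lambda_{k+1}P=P(1)-P(0).$$

We use two kinds of node lists:

- $S_{ji}=(\theta_1,\dots,\theta_j,\theta_i)$ for $i\le j\le k$, said to have *level* $j$;
- the list $S_*$ of the first $p+1$ entries of $(\theta_1,\dots,\theta_k,1,\theta_k,\dots,\theta_1)$, said to have level $k$.

A *block* is a nonempty run of consecutive entries of a list. We write $P[S]$ for the divided difference on $S$.

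The last rule, with weights $b_{ki}$, is the Radau rule if $\beta=1$. It is the Gauss rule, with $b_{k1}=0$, if $\beta=0$. In both cases it is exact in degree $p-2\ge k-1$, and the Gauss–Jacobi weight formula [16, §15.3] gives, for some $C>0$,

$$b_{ki}=\frac{C}{\theta_i^{1+\beta}(1-\theta_i)J'(\theta_i)^2},\qquad2\le i\le k.\tag{2.1}$$

**Lemma 2.1.** *There are constants $c_j>0$ and $e_{jl}\ge0$, with $e_{j1}=1$, such that for $1\le j\le k$*

$$(\Lambda_j-\Lambda_{j-1})P=c_j\sum_{i\le j}P[S_{ji}],\qquad(\Lambda_{k+1}-\Lambda_k)P=J(1)^2P[S_*],\tag{2.2}$$

$$\sum_{i\le j}b_{ji}\pi_j'(\theta_i)P(\theta_i)=\sum_{l\le j}e_{jl}P[\theta_1,\dots,\theta_l].\tag{2.3}$$

*Proof.* Newton's interpolation formula gives $(\Lambda_j-\Lambda_{j-1})P=c_jP'[\theta_1,\dots,\theta_j]$, where $c_j=\int_0^1q_{j-1}$. We have $c_1=1$, and $c_j=\sum_{i\ge j}b_{ki}q_{j-1}(\theta_i)>0$ for $j\ge2$. Differentiating $P[\theta_1+s,\dots,\theta_j+s]$ at $s=0$ gives the first identity in (2.2).

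Let $H$ be the Hermite interpolant of $P$ at the $p$ zeros of $s^{1+\beta}J(s)^2$. Then $\Lambda_kP=\Lambda_kH=H(1)-P(0)$. Hence $(\Lambda_{k+1}-\Lambda_k)P=P(1)-H(1)$, and the interpolation error formula gives the second identity.

Newton's formula also gives (2.3), with

$$q_j(1)e_{jl}=\sum_{i=l}^jq_{l-1}(\theta_i)B_i,\qquad B_i=b_{ji}q_j'(\theta_i)=\int_0^1\frac{q_j(s)}{s-\theta_i}\,ds.$$

In particular $e_{j1}=\int_0^1\pi_j'=1$. Now let $l\ge2$. When $B_i$ is evaluated by the last rule, the nodes beyond $\theta_j$ contribute positive terms. Thus $B_i\ge b_{ki}q_j'(\theta_i)$. Since $q_k=sJ$, formula (2.1) yields

$$q_j(1)e_{jl}\ge C\sum_{i=l}^j(-1)^{j-i}\,\frac{q_{l-1}(\theta_i)}{\theta_i^\beta}\cdot\frac1{\prod_{m>j}(\theta_m-\theta_i)}\cdot\frac1{|g(\theta_i)|},\tag{2.4}$$

where $g=(1-s)J'$.

The first two fractions are positive and nondecreasing in $i$, because $q_{l-1}$ contains the factor $s$. For the third we use a Sonin-type argument. Jacobi's differential equation reads $sg'=-(1+\beta)g-\mu J$, with $\mu=(k-1)(k+\beta)$. It follows that

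$$\Big(g^2+\mu\frac{1-s}sJ^2\Big)'=-\frac{2(1+\beta)}sg^2-\frac\mu{s^2}J^2\le0.$$

So $|g|$ is nonincreasing along the zeros of $J$. The terms in (2.4) therefore alternate in sign, have nondecreasing moduli, and end with a positive term. Their sum is nonnegative. □

Ordering the nodes increasingly has the following consequence. Partial products over ordered nodes play a related role in [4].

**Lemma 2.2.** *Let $1\le j\le k$, and let $S$ be a block of a list of level at least $j$. Then $P[S]\ge0$ for every product $P$ of polynomials from $\pi_1,\dots,\pi_j$, repetitions allowed. If $\bar\gamma=t+\sum_{l\le j}\delta_l\pi_l$ with $t,\delta_l\ge0$ and $\bar\gamma(1)<R$, then*

$$(\omega\circ\bar\gamma)[S]\ge0,\qquad(\Lambda_{k+1}-\Lambda_j)(\omega\circ\bar\gamma)\ge\omega(\delta_j).\tag{2.5}$$

*Proof.* Consider first $P=\pi_l$ with $l\le j$. If $a$ occurs in $S$, then $((s-a)Q)[S]=Q[S\setminus a]$, where one copy of $a$ is removed and an empty divided difference is zero. Cancel in this way every zero of $\pi_l$ that occurs in $S$.

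A remaining node either exceeds $\theta_l$, or is some $\theta_i$ with $i\le l$ that occurred twice. In the second case the block contains all of $\theta_i,\dots,\theta_l$, so these zeros have been cancelled. Hence every remaining node lies to the right of every remaining zero. All derivatives of the remaining polynomial are nonnegative there, so $\pi_l[S]\ge0$. Leibniz's rule involves only sub-blocks, and so extends the inequality to products.

We have $0\le\pi_l\le1$ at the nodes and at $1$. Therefore $\omega\circ\bar\gamma$ expands in such products with nonnegative coefficients, and the expansion converges at these points together with its derivative. This proves the first inequality in (2.5).

By (2.2), $\Lambda_{k+1}-\Lambda_j$ is nonnegative on every such product. On $\pi_j^r$ with $r\ge2$ it equals $1$, and the coefficient of $\pi_j^r$ is at least $a_r\delta_j^r$. This proves the second inequality. □

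Next comes an Ostrowski-type representation, which applies to scalar and operator equations alike.

**Lemma 2.3.** *Let $F(y)=y-G(y)+\mathrm{const}$. Suppose that the stages before the $j$th have been carried out from a point $x$, and that $z_j\in D$. Put*

$$K_j=\sum_{l\le j}e_{jl}(G'\circ\gamma_{j-1})[\theta_1,\dots,\theta_l],$$

$$r_1=-F(x),\qquad r_j=c_j\sum_{i\le j}(G\circ\gamma_{j-1})[S_{ji}]\quad(j\ge2).$$

*Then, for every $d$,*

$$F(x)+\Lambda_j\big(F\circ(\gamma_{j-1}+\pi_jd)\big)=(I-K_j)d-r_j.\tag{2.6}$$

*Thus (1.6) reads $(I-K_j)d_j=r_j$. If the step ends at $x^+\in D$, then*

$$F(x^+)=-J(1)^2(G\circ\gamma_k)[S_*].\tag{2.7}$$

*Proof.* The coefficient of $d$ is $I-K_j$ by (2.3). For $j=1$ the constant term is $F(x)$. For $j\ge2$, the previous stage gives $F(x)=-\Lambda_{j-1}(F\circ\gamma_{j-1})$. The constant term is then $(\Lambda_j-\Lambda_{j-1})(F\circ\gamma_{j-1})$, which equals $-r_j$ by (2.2), since $\deg\gamma_{j-1}<j$.

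Similarly, $F(x^+)=(\Lambda_{k+1}-\Lambda_k)(F\circ\gamma_k)$, and $\deg\gamma_k<p$. □

For the scalar operator $-f$ we have $G=\omega$. We write $\bar\gamma_j,\delta_j,\bar K_j,\bar r_j$ for the corresponding $\gamma_j,d_j,K_j,r_j$.

**Lemma 2.4.** *Suppose that (1.4) holds. Then $\mathcal M_p$ is well defined for $f$ from $t_0=0$, and $t_n$ increases to $t^\star$. At every stage, $\bar K_j<1$, $\delta_j\ge0$ and $\bar\gamma_j(1)<t^\star$.*

*Proof.* Consider a step from $t\in[0,t^\star)$, and assume the assertions for the stages before the $j$th. We have $\bar r_1=f(t)>0$, and $\bar r_j\ge0$ for $j\ge2$ by (2.5).

Put $e=t^\star-\bar\gamma_{j-1}(1)>0$. The trial curve $\chi=\bar\gamma_{j-1}+e\pi_j$ ends at $t^\star$, so $f(t)+\Lambda_{k+1}(f\circ\chi)=0$. Also $\Lambda_j\chi=\Lambda_{k+1}\chi$, because $\deg\chi\le j$. Hence (2.6) and (2.5) give

$$(1-\bar K_j)e-\bar r_j=(\Lambda_{k+1}-\Lambda_j)(\omega\circ\chi)\ge\omega(e)>0.$$

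It follows that $\bar K_j<1$ and $0\le\delta_j=\bar r_j/(1-\bar K_j)<e$. This completes the induction.

Finally, $t_{n+1}-t_n\ge f(t_n)/(1-\omega'(t_n))\ge f(t_n)$. The limit of $t_n$ is therefore a zero of $f$ in $[0,t^\star]$. □

## 3. SEMI-LOCAL CONVERGENCE OF THE METHODS $\mathcal M_p$

The methods are unchanged when $F$ is replaced by $F'(x_0)^{-1}F$. In the proofs we therefore take $x_0=0$ and $F(y)=F(0)+y-G(y)$, with $G(0)=0$ and $G'(0)=0$. Integrating (**H**) along rays gives

$$\|G^{(r)}(y)\|\le\omega^{(r)}(\|y\|),\qquad0\le r\le p-1,\quad y\in D\cap U(0,R).\tag{3.1}$$

**Lemma 3.1.** *Assume (**H**). Let $\gamma=x+\sum_{l\le j}\pi_ld_l$ and $\bar\gamma=t+\sum_{l\le j}\pi_l\delta_l$, where $0\le j\le k$ and*

$$\|x\|\le t,\qquad\|d_l\|\le\lambda^l\delta_l,\qquad0<\lambda\le1,\qquad\bar\gamma(1)<R.$$

*Suppose that $\gamma$ maps $\theta_1,\dots,\theta_k,1$ into $D$. If $S=(s_0,\dots,s_m)$ is a list of level at least $j$, and $1\le l\le k$, then*

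$$\|(G\circ\gamma)[S]\|\le\lambda^m(\omega\circ\bar\gamma)[S],\qquad\|(G'\circ\gamma)[\theta_1,\dots,\theta_l]\|\le(\omega'\circ\bar\gamma)[\theta_1,\dots,\theta_l].\tag{3.2}$$

*Proof.* Let $g$ be a real function of finitely many variables, smooth near the convex hull of the points $\gamma(s_i)$. For $m\ge1$,

$$(g\circ\gamma)[S]=\sum_{r=1}^m\ \sum_{0=i_0<\dots<i_r=m}\ \int_{\Delta_r}g^{(r)}\Big(\sum_{a=0}^r\xi_a\gamma(s_{i_a})\Big)\big(\gamma[S_1],\dots,\gamma[S_r]\big)\,d\xi.\tag{3.3}$$

Here $S_a=(s_{i_{a-1}},\dots,s_{i_a})$, and $\Delta_r$ is the simplex of barycentric coordinates, with volume $1/r!$.

In one variable, (3.3) is the chain rule of Floater and Lyche [6] combined with the Hermite–Genocchi formula. It therefore holds for powers of linear forms. These span the polynomials, and the general case follows by approximation in $C^m$.

By Lemma 2.2, $\pi_l[S_a]\ge0$ for $l\le j$. This number vanishes when $l<i_a-i_{a-1}$. Hence

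$$\|\gamma(s_i)\|\le\bar\gamma(s_i),\qquad\|\gamma[S_a]\|\le\lambda^{i_a-i_{a-1}}\bar\gamma[S_a].\tag{3.4}$$

Take a unit vector $v$ and a functional $\ell$ of norm one. Restrict $\ell\circ G$ to the span of $x$, $v$ and the $d_l$. Convolve it with a smooth probability density supported in $\overline U(0,\varepsilon)$. For small $\varepsilon$, the result $g_\varepsilon$ is smooth near the relevant convex hull. By (3.1) and the third condition in (**H**), it satisfies

$$\|g_\varepsilon^{(r)}(y)\|\le\omega^{(r)}(\|y\|+\varepsilon),\qquad0\le r\le p.$$

Since $m\le p$, we can use (3.4) to compare (3.3) term by term with the same formula for $\omega\circ(\bar\gamma+\varepsilon)$. This gives

$$|(g_\varepsilon\circ\gamma)[S]|\le\lambda^m(\omega\circ(\bar\gamma+\varepsilon))[S].$$

No node occurs more than twice, and $g_\varepsilon\to\ell\circ G$ in $C^1$. Letting $\varepsilon\to0$ and taking the supremum over $\ell$ proves the first estimate.

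For the second, apply the same argument to $g_\varepsilon'(\cdot)v$ and $\omega'$ on the block $(\theta_1,\dots,\theta_l)$ of $S_*$. The case $l=1$ is (3.1). □

We can now prove the first main result.

**Theorem 3.2.** *Let $p\ge2$. Suppose that (**H**) holds, that $\eta\le\eta_c$, and that $\overline U(x_0,t^\star)\subseteq D$. Then $\mathcal M_p$ is well defined, its iterates and evaluation points lie in $U(x_0,t^\star)$, and $x_n$ converges to a solution $x^\star$ of (1.1). The estimates (1.5) hold, and*

$$\|x^\star-x_n\|\le\rho\,(\eta/\eta_c)^{p^n}.\tag{3.5}$$

*The solution is unique in $D\cap\overline U(x_0,\rho)$.*

*Proof.* Compare a step for $F$ from $x$ with a step for $f$ from $t$, assuming that

$$\|x\|\le t<t^\star,\qquad\|F(x)\|\le\lambda f(t),\qquad0<\lambda\le1.$$

We show by induction that $\|d_j\|\le\lambda^j\delta_j$. Suppose this holds for the earlier stages. At the nodes and at $1$, the curve $\gamma_{j-1}$ has norm at most $\bar\gamma_{j-1}(1)<t^\star$, so these values lie in $D$. Since $e_{jl}\ge0$ and $c_j>0$, Lemmas 3.1 and 2.4 give

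$$\|K_j\|\le\bar K_j<1,\qquad\|r_j\|\le\lambda^j\bar r_j.$$

For $j=1$ the second inequality is our assumption. By the Banach lemma, $I-K_j$ is invertible and $\|d_j\|\le\lambda^j\bar r_j/(1-\bar K_j)=\lambda^j\delta_j$.

At the end of the step, (2.7) and (3.2) give

$$\|x^+-x\|\le\lambda(t^+-t),\qquad\|x^+\|\le t^+,\qquad\|F(x^+)\|\le\lambda^pf(t^+).\tag{3.6}$$

Taking $\lambda=1$ and iterating proves the first two estimates in (1.5). By Lemma 2.4, $x_n$ is a Cauchy sequence, its limit satisfies the third estimate, and $F(x^\star)=0$.

Now repeat the comparison with $\eta_c$ in place of $\eta$ in the scalar equation, starting from $\lambda=\eta/\eta_c$. The points generated for $F$ are already known to lie in $D$. Let $\hat t_n\uparrow\rho$ be the new scalar iterates. Then (3.6) gives $\|x_{n+1}-x_n\|\le\lambda^{p^n}(\hat t_{n+1}-\hat t_n)$, and summation proves (3.5).

Finally, let $y\in D$ be a solution with $\|y\|\le\rho$. By (3.1), $f(\|y\|)\ge0$, so $\|y\|\le t^\star$. Define $u_{n+1}=G(u_n)-F(0)$ and $\sigma_{n+1}=\eta+\omega(\sigma_n)$, both starting from zero. Induction with (3.1) gives $\|u_n\|\le\sigma_n$ and $\|y-u_n\|\le t^\star-\sigma_n$. Since $\sigma_n\uparrow t^\star$, every such solution equals $\lim u_n$. □

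**Remark 3.3.**

(1) *The theorem is exact under (**H**).* Equality holds in (1.5) for $F=f$. If $\eta>\eta_c$, then $f$ satisfies (**H**) and has no zero in $[-\rho,R)$. Moreover, Theorem 4.2 below then provides a polynomial system satisfying (**H**) on $U(x_0,R)$ for which the method breaks down.

(2) *The number of derivative values is minimal.* The argument is the classical one (compare [15]). Suppose a deterministic algorithm sees only $F(0)$, $F'(0)$ and $m-1$ further values of $F'$, where $2m<p$. Run it on $F_0(y)=y-\eta$, and let $z_2,\dots,z_m$ be the further points. Define

$$P(y)=\int_0^ys\prod_{i=2}^m\Big(\frac{s-z_i}{1+|z_i|}\Big)^2ds.$$

Both $F_0$ and $F_0-P$ satisfy (**H**) with $\omega=t^2+\dots+t^p$, and they give the algorithm the same data. For small $\eta$, their solutions differ by at least $P(\eta)$. After the substitution $s=\eta\sigma$, the moduli of the two coefficients of each linear factor sum to at least $\eta$. By compactness, $P(\eta)\ge c\eta^{2m}$, with $c>0$ depending only on $m$. So (3.5) with $n=1$ cannot hold for both functions.

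(3) *Special cases.* For $p=2$ and $\omega=Lt^2/2$ we recover Kantorovich's theorem. For $p=3$, the hypotheses of [1] imply (**H**) with $\omega=L_0t^2/2+Mt^3/6$. Thus (1.3) suffices with $L_0$ in place of $L$. We do not claim that it is necessary once the additional global bounds of [1] are imposed. For analytic $F$ with Smale's majorant $a_r=\Gamma^{r-1}$, every $\mathcal M_p$ converges under the condition $\Gamma\eta\le3-2\sqrt2$ found for Newton's method in [19].

(4) *The criterion (2.12) of [1] is not valid as stated.* Take $L_0=L=1$ and $M=0$. In the notation of [1], the functions $h_1$, $h_2/\gamma$ and $h_3$ increase on $(0,0.51]$. At $0.51$ they are approximately $-0.54$, $-0.14$ and $-0.08$. The criterion therefore accepts $\eta=0.51$, although $x^2/2-x+0.51$ has no real zero. We use no result of [1].

## 4. SEMI-LOCAL CONVERGENCE OF GENERAL NEWTON-TYPE METHODS

A step of a *Newton-type method* from $x$ consists of finitely many stages $A_iv_i=r_i$. At stage $i$, a *direction* is a linear combination of $v_1,\dots,v_{i-1}$, and an *evaluation point* is $x$ plus a direction. With evaluation points $z$ and directions $u_a$, we require the following.

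- The vector $r_i$ is a linear combination of terms $F^{(l)}(z)(u_1,\dots,u_l)$ with $l\ge0$.
- The operator $A_i$ is a linear combination of terms $F^{(l+1)}(z)(u_1,\dots,u_l,\cdot)$ with $l\ge0$, in which the coefficients of the terms $F'(z)$ sum to $1$.

The next iterate is $x$ plus a linear combination of the $v_i$. All combinations are finite and have fixed real coefficients. Note that $A_1=F'(x)$. The method *breaks down* if an evaluation point leaves the domain or some $A_i$ is not invertible. Every $\mathcal M_p$ is of Newton type.

Let $\mathcal A(\eta,\omega)$ consist of the operators on $U(x_0,R)$, in all real Banach spaces, of the form

$$F'(x_0)^{-1}F(x_0+h)=h-T_0-\sum_{r\ge2}T_r(h,\dots,h),$$

where $\|T_0\|\le\eta$ and $T_r$ is $r$-linear with $\|T_r\|\le a_r$. These operators satisfy (**H**) for every $p$. We keep the normalization $x_0=0$, $F'(0)=I$.

We shall expand the iterates over trees. The technique comes from Butcher's theory [3], and was applied to Newton's method in [5]. The link between positivity and estimates in arbitrary norms has an analogue for Runge–Kutta methods [12].

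Let $\mathcal T$ be the set of ordered trees generated from the leaf $\bullet$ by the operations $[\tau_1,\dots,\tau_r]$, $r\ge2$. Write $|\tau|$ for the number of leaves. On functions $u:\mathcal T\to\mathbb R$ define

$$\mathbf F(u)(\bullet)=u(\bullet)-1,\qquad\mathbf F(u)([\tau_1,\dots,\tau_r])=u([\tau_1,\dots,\tau_r])-\prod_au(\tau_a).$$

This system is triangular, and its only zero is the constant function $\mathbf 1$. Every stage operator for $\mathbf F$ is triangular with unit diagonal. Hence the method generates well-defined functions $m_0=0,m_1,m_2,\dots$, which depend on the method alone. It has *order at least $p$* if $m_1(\tau)=1$ whenever $|\tau|<p$. Order at least two means that affine equations are solved in one step.

Put

$$w(\bullet)=\eta,\qquad w([\tau_1,\dots,\tau_r])=a_r\prod_aw(\tau_a),\qquad\|u\|=\sum_\tau|u(\tau)|w(\tau).$$

After discarding the trees of weight zero we obtain a space $\ell^1(w)$, on which $\mathbf F\in\mathcal A(\eta,\omega)$. The sums of $w$ over trees of bounded height are the iterates of $t\mapsto\eta+\omega(t)$. So $\|\mathbf 1\|=t^\star$ when $\eta\le\eta_c$.

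Consider a stage of the iteration for $\mathbf F$, with operator $\sum c\,\mathbf F^{(l+1)}(z)(u_1,\dots,u_l,\cdot)$. For a polynomial $\psi$ in the coordinates of $u$, put $\mathcal D\psi=\sum c\,\psi^{(l)}(z)(u_1,\dots,u_l)$. Define

$$\kappa(\sigma)=\mathcal D\Big(\prod_au(\sigma_a)\Big),\qquad N=\sum_{r\ge2}ra_r\sum_{\sigma\in\mathcal T^{r-1}}|\kappa(\sigma)|\prod_aw(\sigma_a).$$

We call the stage *admissible at $\eta$* if its evaluation points satisfy $\|z\|<R$ and if $N<1$. These quantities are power series in $\eta$ with nonnegative coefficients and no constant term. For the operator $\mathbf F'(z)$,

$$N=\omega'(\|z\|).\tag{4.1}$$

**Lemma 4.1.** *Consider a finite initial sequence of stages of the iteration.*

*(a) If they are admissible at $\eta$, they are well defined for every $F\in\mathcal A(\eta,\omega)$. Their vectors are the images of those for $\mathbf F$ under a linear map $\Pi:\ell^1(w)\to X$ with $\|\Pi\|\le1$ and $F\circ\Pi=\Pi\circ\mathbf F$ on $U(0,R)$.*

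*(b) If they are not all admissible at some $\eta'<\eta$, one of them breaks down for a finite-dimensional polynomial system in $\mathcal A(\eta,\omega)$.*

*Proof.* (a) Put $F_\bullet=T_0$ and $F_{[\tau_1,\dots,\tau_r]}=T_r(F_{\tau_1},\dots,F_{\tau_r})$. Then $\|F_\tau\|\le w(\tau)$. The map $\Pi u=\sum u(\tau)F_\tau$ has norm at most one. By multilinearity it intertwines $\mathbf F$ with $F$, and hence also their derivatives.

Assume the assertion for the earlier stages. Then $I-A_i$ is the sum of the operators $\kappa(\sigma)T_r(F_{\sigma_1},\dots,\cdot,\dots,F_{\sigma_{r-1}})$, taken over $r$, $\sigma$ and the $r$ positions of the free argument. Thus $\|I-A_i\|\le N<1$. The same holds for $\mathbf F$ itself. Both stage equations are therefore uniquely solvable, and $\Pi$ maps one solution to the other.

(b) Take the first condition that fails at $\eta'$, testing the evaluation points of each stage before its $N$. By (a), the earlier vectors have finite norm at $\eta'$. So at $\eta$ we have either $\|z\|>R$ with $R$ finite, or $N>1$.

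For large $\nu$, this strict inequality persists when the sums are restricted to $r\le\nu$ and to the finite set $\mathcal T_\nu$ of trees of positive weight with at most $\nu$ leaves. In the first case, the restriction $\mathbf F_\nu$ of the system to $\mathcal T_\nu$ is the required example.

In the second case, let $N_\nu>1$ be the truncated sum, and put

$$\psi(u)=\sum_{r=2}^\nu ra_r\sum_{\sigma\in\mathcal T_\nu^{r-1}}\operatorname{sgn}\kappa(\sigma)\prod_aw(\sigma_a)u(\sigma_a).$$

Then $\mathcal D\psi=N_\nu$. On $\mathbb R^{\mathcal T_\nu}\times\mathbb R$, with norm $\|u\|+|y|$, define

$$F(u,y)=\big(\mathbf F_\nu(u),\ y-y\psi(u)/N_\nu\big).$$

Distribute the factor $r$ in $\psi$ among the $r$ possible positions of $y$. The resulting $r$-linear map has norm at most $a_r$ on every tuple of normalized coordinate vectors. Since the norm is of $\ell^1$ type, $F\in\mathcal A(\eta,\omega)$.

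Unless the method has already broken down, its vectors are those for $\mathbf F_\nu$, with $y=0$. The stage operator in question then sends $(0,1)$ to $(0,1-\mathcal D\psi/N_\nu)=0$. □

We need two ways of moving the center. First, let $F\in\mathcal A(\eta,\omega)$ and $\|x\|\le t<\rho$. By the Banach lemma and Taylor expansion, $F$ with center $x$ belongs to

$$\mathcal A\Big(\frac{\|F(x)\|}{1-\omega'(t)},\ \omega_t\Big),\qquad\omega_t(s)=\frac{\omega(t+s)-\omega(t)-\omega'(t)s}{1-\omega'(t)}.\tag{4.2}$$

Second, for $u=m_n$ put

$$E_\bullet=-\mathbf F'(u)^{-1}\mathbf F(u),\qquad E_{[\tau_1,\dots,\tau_r]}=-\tfrac1{r!}\mathbf F'(u)^{-1}\mathbf F^{(r)}(u)(E_{\tau_1},\dots,E_{\tau_r}).$$

If $u=1$ on all trees with fewer than $\nu$ leaves, then $E_\tau$ vanishes on all trees with fewer than $\nu|\tau|$ leaves. In particular, $Ev=\sum v(\tau)E_\tau$ is a finite sum in each coordinate. Taylor's formula gives $\mathbf F(u+Ev)=\mathbf F'(u)E\mathbf F(v)$. This identity and its derivatives carry the stages from $0$ to the stages from $u$. Hence

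$$m_{n+1}-m_n=Em_1,\qquad\mathbf 1-m_{n+1}=E(\mathbf 1-m_1),\qquad\mathbf F(m_{n+1})=\mathbf F'(m_n)E\mathbf F(m_1).\tag{4.3}$$

For a method of order at least $p$, induction now shows that $m_n(\tau)=1$ whenever $|\tau|<p^n$.

**Theorem 4.2.** *Fix a majorant $\omega$ and a Newton-type method of order at least $p\ge2$. Let $\eta^\star$ be the supremum of the $\eta$ at which all stages of all steps are admissible. Then $0<\eta^\star\le\eta_c$, and the following hold.*

*(a) If $\eta<\eta^\star$, the method converges to a solution for every $F\in\mathcal A(\eta,\omega)$, and*

$$\|x^\star-x_n\|\le\sum_\tau|1-m_n(\tau)|\,w(\tau)\le2\rho\,(\eta/\eta^\star)^{p^n}.$$

*The operator $\mathbf F$ attains the first bound for all $n$.*

*(b) If $\eta>\eta^\star$, the method breaks down after finitely many steps for a finite-dimensional polynomial system in $\mathcal A(\eta,\omega)$.*

*Proof.* Each series in the definition of admissibility tends to zero with $\eta$, provided that it is finite for some $\eta>0$. By induction over the stages, the first step is therefore admissible for small $\eta$, with $\|m_1\|=O(\eta)$ and $\|\mathbf F(m_1)\|=O(\eta^2)$.

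Apply this to the majorant $\omega_{\rho/2}$ and use (4.2). Whenever $\|x_n\|\le\rho/2$ and $\|F(x_n)\|$ is small, the next step is defined and

$$\|x_{n+1}-x_n\|\le C\|F(x_n)\|,\qquad\|F(x_{n+1})\|\le C\|F(x_n)\|^2,$$

uniformly in $F$. So no breakdown occurs for small $\eta$, and Lemma 4.1(b) gives $\eta^\star>0$.

Let $\eta'<\eta^\star$. Every step inverts $\mathbf F'(m_n)$, so (4.1) gives $\|m_n\|<\rho$ at $\eta'$. Since $m_n\to\mathbf 1$ coordinatewise, $\|\mathbf 1\|\le\rho$ at $\eta'$. This number solves $t=\eta'+\omega(t)$, and so $\eta'\le\eta_c$.

For $\eta<\eta'$, the weight of $\tau$ is smaller by the factor $(\eta/\eta')^{|\tau|}$. Hence $\|\mathbf 1-m_n\|\le2\rho(\eta/\eta')^{p^n}$ at $\eta$. Let $\eta'\uparrow\eta^\star$ and apply Lemma 4.1(a), with $x^\star=\Pi\mathbf 1$. This proves (a). Part (b) follows from Lemma 4.1(b). □

We say that a method *obeys the majorant principle* if (1.5) holds for every majorant $\omega$, every $\eta<\eta^\star$ and every $F\in\mathcal A(\eta,\omega)$.

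**Theorem 4.3.** *A Newton-type method of order at least two obeys the majorant principle if and only if*

$$0\le m_1([\tau_1,\dots,\tau_r])\le m_1(\tau_1)\cdots m_1(\tau_r)\quad\text{for all }r\ge2\text{ and all }\tau_1,\dots,\tau_r.\tag{4.4}$$

*If (4.4) holds, and the first step is admissible for every majorant and every $\eta<\eta_c$, then $\eta^\star=\eta_c$ for every majorant.*

*Proof.* For the scalar operator $-f$, the map $\Pi$ is $u\mapsto\sum u(\tau)w(\tau)$. So, as long as the stages are admissible,

$$t_n=\sum m_n(\tau)w(\tau),\qquad f(t_n)=-\sum\mathbf F(m_n)(\tau)w(\tau).\tag{4.5}$$

Suppose that the principle holds. Apply it to $\mathbf F$, with a majorant whose coefficients $a_r$ are all positive. By (4.5), the inequalities $\|m_1\|\le t_1$ and $\|\mathbf F(m_1)\|\le f(t_1)$ force $m_1\ge0$ and $\mathbf F(m_1)\le0$. This is (4.4).

Conversely, (4.4) and $m_1(\bullet)=1$ give $0\le m_1\le\mathbf 1$ and $\mathbf F(m_1)\le0$. Suppose that $m_n\ge0$ and $\mathbf F(m_n)\le0$, as is true for $n=0$. Then $\mathbf F'(m_n)^{-1}$ preserves nonnegativity, by its Neumann series. So does $-\mathbf F^{(r)}(m_n)$ for $r\ge2$. Thus $E_\tau\ge0$ and $\mathbf F'(m_n)E_\tau\ge0$ for all $\tau$. By (4.3),

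$$m_n\le m_{n+1}\le\mathbf 1,\qquad\mathbf F(m_{n+1})\le0.$$

The norms of $m_{n+1}-m_n$, $\mathbf F(m_n)$ and $\mathbf 1-m_n$ therefore equal the three right-hand sides in (1.5). Lemma 4.1(a) gives the principle.

For the last assertion, suppose that the first $n$ steps are admissible at every $\eta<\eta_c$. Then $\|x_n\|\le t_n\le t^\star$ and $\|F(x_n)\|\le f(t_n)$. By (4.2), the problem centered at $x_n$ is majorized by the scalar function $f(t_n+s)/(1-\omega'(t_n))$. This is negative at $s=\rho-t_n$, so the recentered problem satisfies (1.4) strictly.

By hypothesis, step $n+1$ is then defined for every $F\in\mathcal A(\eta,\omega)$ and every $\eta<\eta_c$. By Lemma 4.1(b), it is admissible at every $\eta<\eta_c$. □

Theorems 3.2 and 4.3 show that every $\mathcal M_p$ satisfies (4.4). We now treat two classical families. With $v=-F'(x)^{-1}F(x)$, the quadrature methods [7] are

$$x^+=x-\Big[\sum_i\lambda_iF'(x+s_iv)\Big]^{-1}F(x),\qquad\lambda_i>0,\quad\sum_i\lambda_i=1,\quad0\le s_i\le1.\tag{4.6}$$

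The Chebyshev–Halley methods [8] are

$$x^+=x+v-\tfrac12\big[F'(x)+\alpha F''(x)(v,\cdot)\big]^{-1}F''(x)(v,v),\qquad\alpha\in\mathbb R.\tag{4.7}$$

For (4.7), convergence theorems in the range $0\le\alpha\le1$ are known [8, 20]. Our point is the converse.

**Corollary 4.4.** *For the methods (4.6) and (4.7), the following are equivalent.*

*(i) The method obeys the majorant principle.*

*(ii) $\eta^\star=\eta_c$ for every majorant.*

*(iii) For (4.6), $\mu_j:=\sum_i\lambda_is_i^j\le1/(j+1)$ for all $j\ge1$. For (4.7), $0\le\alpha\le1$.*

*Proof.* For (4.6), the value $m_1([\tau_1,\dots,\tau_r])$ is $r\mu_{r-1}$ if all $\tau_a$ are leaves. It is $\mu_{r-1}m_1(\tau_a)$ if $\tau_a$ is the only one that is not a leaf, and it is zero otherwise.

For (4.7), $m_1([\bullet,\bullet])=1$, and $m_1([\bullet,\tau])=m_1([\tau,\bullet])=\alpha m_1(\tau)$ for $\tau\ne\bullet$. The function $m_1$ vanishes on all other trees except $\bullet$.

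In both cases (4.4) is equivalent to (iii). Under (iii), the first step has $\|z\|\le\eta$ and $N\le\omega'(\eta)<1$ whenever $\eta<\eta_c$. Theorem 4.3 therefore gives (i)⇔(iii)⇒(ii).

Assume (ii). Fix $\omega=t^r$, $\eta<\eta_c$ and $c\in(t^\star,\rho)$. For large $K$, the majorant $t^r+(t/c)^K$ still satisfies (1.4) strictly, and its value of $\rho$ is less than $c$. Its weights dominate the original ones, so (4.1) gives $\|m_n\|<c$. Letting $c\downarrow t^\star$, we get

$$\sum_\tau\big(|m_n(\tau)|-1\big)w(\tau)\le0\qquad\text{for all }n\text{ and all }\eta<\eta_c.\tag{4.8}$$

Let $\eta\to0$, so that the trees with fewest leaves dominate. With $n=1$ this gives $r\mu_{r-1}\le1$ for (4.6). With $n=1$ and $r=2$ it gives $|\alpha|\le1$ for (4.7).

It remains to exclude $\alpha<0$. Take $r=2$, so that only binary trees count, and put $\epsilon_n=\mathbf 1-m_n$. This function vanishes on trees with fewer than $3^n$ leaves. The lowest terms of (4.3) give

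$$\epsilon_{n+1}([[\sigma_1,\sigma_2],\sigma_3])=\epsilon_{n+1}([\sigma_1,[\sigma_2,\sigma_3]])=(1-\alpha)\prod_{a=1}^3\epsilon_n(\sigma_a)$$

when every $|\sigma_a|=3^n$. On the other binary trees with $3^{n+1}$ leaves, $\epsilon_{n+1}$ vanishes.

Hence, on binary trees with $3^n$ leaves, $\epsilon_n$ takes the value $(1-\alpha)^{(3^n-1)/2}$ and no other nonzero value. If $\alpha<0$, this value exceeds $2$ for large $n$. The lowest nonzero term in (4.8) is then positive, a contradiction. □

**Remark 4.5.**

(1) The midpoint rule satisfies (iii). The trapezoidal rule does not, since $\mu_2=1/2$. Neither does Simpson's rule, since $\mu_4=5/24$. The failure occurs for some majorant, and we make no claim about a prescribed one such as Smale's.

(2) In general, Theorem 4.2 describes $\eta^\star$ by infinitely many explicit inequalities rather than in closed form. It says nothing about the endpoint $\eta=\eta^\star$.

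## 5. NUMERICAL EXAMPLES

**Example 5.1.** For $p=2$, equation (1.6) is the Newton step.

For $p=3$ we have $\theta_2=\frac12$, $(b_{21},b_{22})=(0,1)$ and $\pi_2=2s^2-s$. The second stage is $F(x_n)+F'(z_2)(d_1+d_2)=0$, which is (1.2).

For $p=4$ we have $\theta_2=\frac23$, $(b_{21},b_{22})=(\frac14,\frac34)$ and $\pi_2=3s^2-2s$. This gives Jarratt's step

$$x_{n+1}=x_n+\tfrac12\big[3F'(z_2)-F'(x_n)\big]^{-1}\big[3F'(z_2)+F'(x_n)\big]d_1.$$

In the critical case $\omega=t^2/2$, $\eta=\frac12$, the majorizing sequences of these three methods are $t_n=1-p^{-n}$.

**Example 5.2.** Let $F(x)=x^5-\zeta$ on $\mathbb R$, with $x_0=1$ and $0<\zeta<1$. The earlier criteria examined in [1] require $\zeta$ to be at least about $0.72$. We may take

$$\eta=\frac{1-\zeta}5,\qquad\omega(t)=\frac{(1+t)^5-1-5t}5.$$

Then $\rho=2^{1/4}-1$ and $\eta_c=(8\rho-1)/5$. So every $\mathcal M_p$ converges for $\zeta\ge10-8\cdot2^{1/4}=0.4863\ldots$.

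**Example 5.3.** Consider in $C[0,1]$ the Hammerstein equation

$$x(s)=1+\mu\int_0^1\big(\min(s,t)-st\big)x(t)^3\,dt,\qquad x_0\equiv1,\quad0<\mu<\tfrac83.$$

The integral operator has norm $1/8$, so we may take $\eta=\mu/(8-3\mu)$ and $\omega(t)=\eta(3t^2+t^3)$. The scalar equation becomes $8t=\mu(1+t)^3$. Hence every $\mathcal M_p$ converges for $\mu\le32/27$.

For the value $\mu=4/5$ used in [1], we find $\rho=0.8257\ldots$ and $\eta_c=0.4530\ldots$. Estimate (3.5) gives

$$\|x^\star-x_n\|\le0.826\,(0.316)^{p^n}\qquad\text{for all }p\ge2\text{ and }n\ge0.$$

For the midpoint method, $t_1=196/1285$ and $t^\star=0.153467\ldots$, so (1.5) gives $\|x^\star-x_1\|<9.4\times10^{-4}$.
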